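# Boosting to the Best Private Sampler in a Mollifier: Optimal Black-Box Rates for Agnostic Weak Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A user can release a synthetic data point under ε-local differential privacy by drawing it from a mollifier, a set of densities whose pairwise ratios are at most $e^\varepsilon$. Husain, Balle, Cranko and Nock learn such a density by boosting. Their guarantee needs classifiers that separate the target from every model, and their algorithm need not approach the best density in the mollifier.

We give a booster that, for every target, competes with every density in the mollifier whose logarithm is a constant plus a combination, of $\ell_1$ norm at most $B$, of tests from a class $\mathcal H$. Its weak learner only has to attain a fraction $\gamma$ of the best edge in $\mathcal H$. After $T$ calls, the excess KL divergence is $O(\rho\sqrt\Lambda+\rho^2)$, where $\rho=B/(\gamma\sqrt T)$. The parameter $\Lambda$ depends on the mollifier, and is at most $\log 8$ for that of Husain et al.

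Up to the trivial bound, this rate is optimal among black-box boosters in the worst case over $\mathcal H$. The lower bound assumes $\gamma\le1/2$, $B\ge\varepsilon/2$, an arbitrarily small additive error in the learner, and a mild condition on the mollifier. Privacy therefore slows this form of boosting from $1/T$ to $1/\sqrt T$.

## I. INTRODUCTION

This paper asks how well a locally private sampler can be learned from classifiers. Husain et al. [1] introduced the problem and the algorithm MBDE. They measure progress by the gain $\Delta(Q)=\mathrm{KL}(P,Q_0)-\mathrm{KL}(P,Q)$ over a public distribution $Q_0$. Their main approximation theorem says that no member of their mollifier $\mathcal M_\varepsilon$ gains more than $\varepsilon/2$, and that MBDE gains a fraction of $\varepsilon/2$ if its classifiers have large edges in every round. The theorem does not apply when $P$ is close to $Q_0$, and its gap to the optimum does not vanish as $T$ grows. Park, Asoodeh and Lee [2] later obtained samplers that are optimal within a mollifier for each target, but these take the density of $P$ as input.

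Our main contribution is a booster that converges to the optimum for the target at hand, together with a matching lower bound. In the simplest case, the learner attains a fraction $\gamma$ of the best possible edge on each call. This follows from the weak learning assumption of [1]. Then, for every $P$, $\varepsilon$ and $T$,
$$\Delta(Q_T)\ \ge\ \sup_{Q\in\mathcal M_\varepsilon}\Delta(Q)-\frac{6\varepsilon}{\gamma\sqrt T}-\frac{4\varepsilon^2}{\gamma^2T}.\tag{1}$$
The general theorem allows any class of tests and any band-shaped mollifier, including the minimax-optimal mollifiers of [2]. When the classifiers come from a class of bounded complexity, it also holds, with one more term, for a user who has finitely many records. As in [1, 2], integrals against $Q_0$ are treated as exact.

The closest algorithmic work is that of Hazan and Singh [3], whose scheme of smoothing, boosting and projecting we follow. The new ingredient is a potential that handles the normalization of a density with no loss exponential in $\varepsilon$.

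Section II presents mollifiers, the algorithm and its guarantees. Section III gives the lower bounds, Section IV discusses related work, and Section V concludes. Proofs are in the Appendix.

## II. METHOD

A sampler is ε-private if the probability of any set of outputs changes by a factor of at most $e^\varepsilon$ when its entire input is replaced.

**Band mollifiers.** Fix a public distribution $Q_0$ on $\mathcal X$ and numbers $0<a<1<b$ with $b=e^\varepsilon a$. Let
$$\mathcal M=\{q:\mathcal X\to[a,b]\ :\ \mathbb E_{Q_0}q=1\}.$$
We identify $q$ with the distribution $Q=qQ_0$. Sampling from a data-dependent member of $\mathcal M$ is ε-private. Every ε-mollifier with at least two members lies in such a band: take $aQ_0$ to be the essential infimum of its members. Put
$$k=\frac{b-a}{1-a},\qquad \Lambda=\log\frac{4k}{b}.$$
Then $a+(b-a)/k=1$ and $k>b$. There are two main examples.

- The mollifier $\mathcal M_\varepsilon$ of [1] has $b=1/a=e^{\varepsilon/2}$. Here $k=1+e^{\varepsilon/2}$ and $\Lambda\le\log 8$.
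- The mollifier of [2] for targets with $dP/dQ_0\le k$ has $a=k/(e^\varepsilon+k-1)$.

The gain of $q$ is $\Delta(q)=\mathbb E_P\log q$. This agrees with the definition above when $\mathrm{KL}(P,Q_0)<\infty$. It also makes sense for singular $P$, such as the empirical distribution of a dataset.

Write $\operatorname{clip}(y)=\min\{b,\max\{a,y\}\}$. If $p\ge0$, $r>0$ and $q^\circ=\operatorname{clip}(p/r)$, then $(p/q^\circ-r)(y-q^\circ)\le0$ for all $y\in[a,b]$. That is,
$$p\,(y/q^\circ-1)\le r\,(y-q^\circ).\tag{2}$$
Suppose that $P=pQ_0$ and $q^\circ$ has mean one. Then (2) gives $\mathbb E_P[q/q^\circ]\le1$ for all $q\in\mathcal M$, so $q^\circ$ maximizes the gain. This is the clipping formula of [1, 2].

**The weak learner.** For a pair of distributions $(P',Q')$, the *edge* of a function $c$ is $e(c)=\mathbb E_{P'}c-\mathbb E_{Q'}c$. Let $\mathcal H$ be a class of tests $\mathcal X\to[-1,1]$. We use the agnostic condition of Kalai and Kanade [4].

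**Definition 1.** WL is *$(\gamma,\tau)$-weak for $\mathcal H$* if, on each call $(P',Q')$, it returns $c:\mathcal X\to[-1,1]$ with
$$e(c)\ge\gamma\sup_{h\in\mathcal H}|e(h)|-\tau .$$

After rescaling, a classifier satisfying the weak learning assumption of [1] has edge at least $\gamma_P+\gamma_Q$, and no test has edge above 2. That assumption therefore implies Definition 1 for the class of all tests, with $\gamma=(\gamma_P+\gamma_Q)/2$ and $\tau=0$. Unlike that assumption, Definition 1 can still be met when $P'$ and $Q'$ are close.

Let $\mathcal M(\mathcal H,B)$ consist of those $q\in\mathcal M$ for which $\log q=\beta_0+\sum_{i\ge1}\beta_ih_i$, with finitely many $h_i\in\mathcal H$ and $\sum_{i\ge1}|\beta_i|\le B$. The *regret* of $q$ is its excess KL divergence over this class:
$$\operatorname{Reg}(q)=\sup_{q^*\in\mathcal M(\mathcal H,B)}\Delta(q^*)-\Delta(q).$$
If $\mathcal H$ contains all tests, then $\mathcal M(\mathcal H,\varepsilon/2)=\mathcal M$. Throughout,
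$$R=B/\gamma,\qquad\rho=R/\sqrt T .$$

**The boosting algorithm.** MBDE stays private by using summable step sizes, and this limits what it can learn. Its exponent is bounded by $\varepsilon/4$, so its output density varies by a factor of at most $e^{\varepsilon/2}$. Suppose $P$ is $Q_0$ conditioned on a set of mass $1/k$. The best gain is $\varepsilon/2$. Even with perfect classifiers, MBDE gains at most $\log\frac{1+e^{\varepsilon/2}}2$, which is about $\varepsilon/4$ for small $\varepsilon$.

Clipped Boosted Density Estimation (CBDE) lets the intermediate models leave the mollifier, since they are never released. It approximately maximizes $\mathbb E_P\min\{v,\log b\}$ over functions $v$ with $\mathbb E_{Q_0}\max\{a,e^v\}\le1$. The ceiling $b$ appears only on the side of $P$, and the floor $a$ only on the side of $Q_0$. We smooth both at the scale $\sigma=\min\{1,\varepsilon,4\rho/\sqrt\Lambda\}$, using
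$$\varphi(v)=\sigma\log\bigl(1+e^{(\log b-v)/\sigma}\bigr),\qquad \psi(v)=\bigl(a^{1/\sigma}+e^{v/\sigma}\bigr)^\sigma .$$
The function $\psi$ increases from $a<1$ to infinity. So each bounded $u$ has a unique *normalizer* $\nu(u)$ with $\mathbb E_{Q_0}\psi(u-\nu(u))=1$.

```
Algorithm 1  CBDE(WL, T, R, a, b, Q0)
input: weak learner WL, rounds T, scale R, band [a,b],
       public distribution Q0, private target P
u_0 ← 0
for t = 1, ..., T do
    v   ← u_{t-1} − ν(u_{t-1})
    P'  ∝ −φ'(v)·P,    Q' ∝ ψ'(v)·Q0
    c_t ← WL(P', Q')
    u_t ← (1 − η_t)·u_{t-1} + η_t·R·c_t,   where η_t = 2/(t+1)
end for
return: q_T = clip(exp(u_T − s)), with s ∈ [−R,R] such that E_{Q0} q_T = 1
```

The target enters only through the calls to the weak learner.

**Privacy.** Since $|u_T|\le R$, the mean of $\operatorname{clip}(e^{u_T-s})$ is at least one at $s=-R$ and at most one at $s=R$. By continuity the last step is well defined, which proves the following.

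**Theorem 2.** *For any input and any $[-1,1]$-valued answers of WL, $q_T\in\mathcal M$. Releasing one draw from $Q_T$ is ε-private.*

**Convergence to the best private sampler.** For a class $\mathcal C$ of classifiers, let $\mathfrak R_n(\mathcal C)=\mathbb E\sup_{c\in\mathcal C}\frac1n\sum_i\xi_ic(X_i)$, where the $X_i\sim P$ and the uniform signs $\xi_i$ are independent.

**Theorem 3.** *Let WL be $(\gamma,\tau)$-weak for $\mathcal H$. For every band, target $P$, $B>0$ and $T\ge1$,*
$$\operatorname{Reg}(q_T)\le 8\rho\sqrt\Lambda+16\rho^2+R\tau.\tag{3}$$
*Suppose instead that CBDE is run on the empirical distribution of $n$ independent records from $P$, and that WL answers in $\mathcal C$. Then the regret with respect to $P$ satisfies*
$$\mathbb E\operatorname{Reg}(q_T)\le 8\rho\sqrt\Lambda+16\rho^2+R\tau+2R\bigl(\mathfrak R_n(\mathcal C)+n^{-1/2}\bigr).\tag{4}$$

Inequality (1) is the case of all tests, with $B=\varepsilon/2$ and $\tau=0$. If $\mathcal C$ has VC dimension $d\ge1$, or $\log_2|\mathcal C|\le d$, then expected regret $\alpha+R\tau$ is reached with
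$$T=O\Bigl(1+\frac{R^2\Lambda}{\alpha^2}+\frac{R^2}{\alpha}\Bigr)\text{ calls},\qquad n=O\Bigl(1+\frac{R^2d}{\alpha^2}\Bigr)\text{ records}.$$
Neither bound depends on $\mathrm{KL}(P,Q_0)$.

Simple tests suffice to reach the optimum of the whole mollifier in the limit.

**Corollary 4.** *Let $\mathcal X$ be a compact metric space on which linear combinations of $\mathcal H$ and constants approximate every continuous function uniformly. In the setting of (4), let $\tau=0$, fix $\gamma$, and let $B,T,n\to\infty$ with $B^2/T\to0$ and $B(\mathfrak R_n(\mathcal C)+n^{-1/2})\to0$. Then $\mathbb E\Delta(q_T)\to\sup_{\mathcal M}\Delta$.*

For example, on a compact subset of Euclidean space one can take $\mathcal H=\mathcal C$ to be the halfspaces, whatever the target.

**Mode capture.** A nearly optimal gain controls the mass of all regions at once.

**Theorem 5.** *Let $P=pQ_0$. There is a maximizer $\hat p$ of $\Delta$ over $\mathcal M$. If $q\in\mathcal M$ has $\Delta(q)\ge\Delta(\hat p)-\alpha$, then every measurable $S$ satisfies*
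$$Q(S)\ge\frac bk\Bigl(\int_S\min\{p,k\}\,dQ_0-\sqrt{2\alpha}\Bigr).$$
*If also $p\le k$, then $\mathrm{KL}(P,Q)\le\log(k/b)+\alpha$. In that case, for fixed $P$ and every $f$-divergence with $f(0+)<\infty$, we have $D_f(P,Q)\to D_f(P,\hat pQ_0)$ as $\alpha\to0$.*

The factor $b/k$ is best possible. If $P$ is $Q_0$ conditioned on a set $S$ of mass $1/k$, then every member of $\mathcal M$ has $Q(S)\le b/k$. For continuous targets on Euclidean space with $p\le k$, the value $\log(k/b)$ is the minimax KL risk over all ε-private samplers [2, Theorem 3.3].

## III. LOWER BOUNDS

**Calls.** A *$T$-call booster* knows $\mathcal X$, $Q_0$ and all numerical parameters, but not $\mathcal H$. It receives $n$ records from $P$. It makes $T$ adaptive calls $(P',Q')$, where $P'\propto wP$ for a weight function $w\ge0$ of its choice, and $Q'$ is any distribution of its choice. After each call it sees the whole classifier and the exact joint law under $P$ of all classifiers so far. It then outputs some $q\in\mathcal M$.

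The booster may randomize, and its computation is unlimited. CBDE and MBDE are of this form. Let $\bar q$ be the expected output, which is the density of the released sample. The weak learner is constrained only by Definition 1, so it may have memory and may answer outside $\mathcal H$.

**Theorem 6.** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge2$, $B\ge\varepsilon/2$, $\gamma\le1/2$, $\tau>0$ and $T,n\ge1$. For every $T$-call booster there are a finite domain with uniform $Q_0$, a target $P$, a class $\mathcal H$ consisting of one test, and a $(\gamma,\tau)$-weak learner for $\mathcal H$, such that*
$$\operatorname{Reg}(\bar q)\ge c_0\min\bigl\{\log b,\ \rho\sqrt\Lambda+\rho^2\bigr\}.$$

The domain size depends on $n$ and the other parameters. By Jensen's inequality, the same bound holds for $\mathbb E\operatorname{Reg}(q)$. Returning $Q_0$ has regret at most $\log b$. So, under these conditions and for small $\tau$, Theorems 3 and 6 determine the optimal regret up to an absolute constant, jointly in $\varepsilon,k,B,\gamma$ and $T$. The condition $k\ge2$ always holds for $\mathcal M_\varepsilon$.

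The term $\rho\sqrt\Lambda$ is a cost of privacy. If the output may leave $\mathcal M$, the same learner and comparators allow regret $8\rho^2+R\tau$ (Appendix A). The reason is that a learner can spend its edge on true features of $P$ that clipping makes useless.

**Records.** For small regret, the number of records given by (4) is optimal up to a logarithm. This statement concerns the learned density $q$, and not its average $\bar q$.

**Theorem 7.** *Let $k\ge2$, $B\ge\varepsilon/2$, $\gamma\le1/2$ and $0<\alpha\le\frac1{16}\min\{\frac12,\tanh\frac\varepsilon2\}$. For every integer $\ell\ge1$ there are a finite domain, a distribution $Q_0$, and classes $\mathcal H,\mathcal C$ with $\log|\mathcal C|=O(\ell\log(R/\alpha))$, such that:*

*(i) maximizing the edge over $\mathcal C$ is $(\gamma,0)$-weak for $\mathcal H$;*

*(ii) any algorithm that maps $n$ records to $q\in\mathcal M$, with $\mathbb E\operatorname{Reg}(q)\le\alpha$ for all $P$, has $n=\Omega(\ell R^2/\alpha^2)$.*

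## IV. RELATED WORK

**Private sampling.** MBDE [1] is a private version of the boosted density estimator of Cranko and Nock [5]. Park et al. [2] found the minimax-optimal bands and showed that clipping the target's density is optimal within them for every $f$-divergence. This theory has been extended to public priors [6], to local minimax risk [7], and to approximate privacy and multiple samples [8].

The clipping samplers need the density of $P$ or an estimate of it. The linear samplers of [2, 7] mix $P$ with $Q_0$ and need only one record. They are minimax optimal but not optimal for each target, and on continuous domains their privacy rests on a promised bound on $dP/dQ_0$. Relative to this work, Theorem 3 has two advantages:

(i) It gives a guarantee for each target from records and a weak learner, with no model for the density of $P$.

(ii) The sampler it analyzes is private for all datasets.

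**Boosting.** The update in CBDE is a Frank–Wolfe step [9], and the smoothing is in the spirit of Nesterov [10]. Shalev-Shwartz and Singer [11] use a similar combination for margin maximization. The normalizer $\nu$ is a shortfall risk in the sense of [12].

Hazan and Singh [3] scale weak hypotheses by $1/\gamma$, run Frank–Wolfe on a smoothed loss, and project at the end. They obtain error $O(GD/(\gamma\sqrt T))$ for $G$-Lipschitz losses under a pointwise constraint of diameter $D$. A mollifier also has an integral constraint. Moving it into the loss gives a term $re^u$, with an unknown multiplier $r$ and a Lipschitz constant as large as $k$. For $\mathcal M_\varepsilon$ this is $1+e^{\varepsilon/2}$. Theorem 3 has $\sqrt\Lambda$ in its place, and Theorem 6 shows that $\sqrt\Lambda$ is necessary.

Slightly biased coins are a classical source of unhelpful weak hypotheses [13, 14]. We place them where a mollifier's floor or ceiling discards them. The use of Hadamard matrices in Theorem 7 follows Alon et al. [15].

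## V. DISCUSSION AND CONCLUSION

An agnostic weak learner can be boosted to the best private sampler that its tests describe, with no separation assumption on the target. Under the conditions of Theorem 6, the number of calls is optimal up to a constant factor.

That lower bound is a worst case over test classes and learners. It leaves open faster rates when $\mathcal H$ contains all tests, or when the learner must answer in $\mathcal H$. We have counted calls and records, and have not counted the cost of integrating against $Q_0$.

## APPENDIX

### A. Proof of Theorem 3 and Corollary 4

For bounded $u$, define the potential $\Psi(u)=\mathbb E_P\,\varphi(u-\nu(u))$.

**Lemma 8.** *Let $v=u-\nu(u)$, and let $e$ be the edge for $P'\propto-\varphi'(v)P$ and $Q'\propto\psi'(v)Q_0$. Put $\lambda=\mathbb E_P[-\varphi'(v)]\in(0,1)$. The derivatives of $\Psi$ at $u$ in a bounded direction $d$ satisfy*
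$$\Psi'=-\lambda e(d),\qquad 0\le\Psi''\le 2\|d\|_\infty^2/\sigma .$$

*Proof.* We have $0<-\varphi'<1$ and $0\le\varphi''\le1/(4\sigma)$. With $y=e^{v/\sigma}/(a^{1/\sigma}+e^{v/\sigma})$,
$$\psi'=\psi y,\qquad\psi''=\psi'\cdot\bigl(y+(1-y)/\sigma\bigr).$$
Since $\sigma\le1$, this gives $0\le\psi''\le\psi'/\sigma$.

By the implicit function theorem, $\nu$ is smooth along $d$. Differentiating $\mathbb E_{Q_0}\psi(v)=1$ twice gives
$$\nu'=\mathbb E_{Q'}d,\qquad \nu''=\frac{\mathbb E_{Q_0}[\psi''(v)(d-\nu')^2]}{\mathbb E_{Q_0}\psi'(v)}\in\Bigl[0,\frac{\operatorname{Var}_{Q'}d}{\sigma}\Bigr].$$
Hence $\Psi'=\mathbb E_P[\varphi'(v)(d-\nu')]=-\lambda e(d)$, and
$$\Psi''=\mathbb E_P[\varphi''(v)(d-\nu')^2]+\lambda\nu''.$$
Both terms lie in $[0,\|d\|_\infty^2/\sigma]$. ∎

**Lemma 9.** *(i) If $q=\operatorname{clip}(e^{u-s})$ has mean one, then $\log b-\Delta(q)\le\Psi(u)$.*

*(ii) Every $q^*\in\mathcal M$ satisfies $\Psi(\log q^*)\le\log b-\Delta(q^*)+\sigma\Lambda$.*

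*Proof.* We use $(\log b-v)_+\le\varphi(v)\le(\log b-v)_++\sigma\log2$.

(i) Let $v=u-\nu(u)$. Since $\operatorname{clip}(e^v)<\psi(v)$, the mean of $\operatorname{clip}(e^v)$ is below one. Thus $s<\nu(u)$ and $q\ge\min\{b,e^v\}$. It follows that $\log b-\log q\le\varphi(v)$ pointwise.

(ii) Let $\beta=b/k$, so that $(1-1/k)a=1-\beta$. Let $s=\sigma\log(2/\beta)$. The function
$$y\mapsto\psi(\log y-s)=\bigl(a^{1/\sigma}+\tfrac\beta2y^{1/\sigma}\bigr)^\sigma$$
is an $\ell_{1/\sigma}$ norm of an affine function of $y$, so it is convex. Bound it by its chord on $[a,b]$ and use $\mathbb E_{Q_0}q^*=1$. Then apply the concavity of $x\mapsto x^\sigma$:
$$\begin{aligned}\mathbb E_{Q_0}\psi(\log q^*-s)&\le(1-\beta)\bigl(1+\tfrac\beta2\bigr)^\sigma+\beta\bigl(e^{-\varepsilon/\sigma}+\tfrac\beta2\bigr)^\sigma\\&\le\bigl(1-\tfrac\beta2+\beta e^{-\varepsilon/\sigma}\bigr)^\sigma\le1 .\end{aligned}$$
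The last step uses $\sigma\le\varepsilon$. So $\nu(\log q^*)\le s$. Since $\varphi$ is decreasing,
$$\Psi(\log q^*)\le\log b-\Delta(q^*)+s+\sigma\log2,$$
and $s+\sigma\log 2=\sigma\Lambda$. ∎

*Proof of (3).* Fix $q^*\in\mathcal M(\mathcal H,B)$. Put $u^*=\log q^*$ and $D_t=\Psi(u_t)-\Psi(u^*)-R\tau$. Constants have edge zero, so in round $t$,
$$e(u^*)\le B\sup_{h\in\mathcal H}|e(h)|\le R\,e(c_t)+R\tau .$$
Let $d=Rc_t-u_{t-1}$, so that $\|d\|_\infty\le2R$. By Lemma 8, $\Psi$ is convex, and
$$\Psi(u_{t-1})-\Psi(u^*)\le\lambda e(u^*-u_{t-1})\le\lambda e(d)+R\tau .$$
Thus $\lambda e(d)\ge D_{t-1}$. Taylor's formula and Lemma 8 now give
$$D_t\le(1-\eta_t)D_{t-1}+4R^2\eta_t^2/\sigma .$$
Multiplying by $t(t+1)$ gives $t(t+1)D_t\le(t-1)tD_{t-1}+16R^2/\sigma$. Summing over $t$ yields $D_T\le16\rho^2/\sigma$. By Lemma 9,
$$\Delta(q^*)-\Delta(q_T)\le\sigma\Lambda+16\rho^2/\sigma+R\tau .$$
There are three cases.

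- If $\sigma=4\rho/\sqrt\Lambda$, the first two terms sum to $8\rho\sqrt\Lambda$.
- If $\sigma=1$, then $\Lambda\le4\rho\sqrt\Lambda$, and (3) follows.
- If $\sigma=\varepsilon$, use the trivial bound $\Delta(q^*)-\Delta(q_T)\le\varepsilon\le4\rho/\sqrt\Lambda$, together with $\Lambda>1$. ∎

Without privacy, one can use the potential $\log\mathbb E_{Q_0}e^u-\mathbb E_Pu$. It equals minus the gain of the density proportional to $e^u$, and its second derivative is at most $\|d\|_\infty^2$. The same recursion gives the bound $8\rho^2+R\tau$ quoted in Section III.

*Proof of (4).* Let $P_n$ be the empirical distribution. The function $\log q_T$ lies in the class $\mathcal G$ obtained by applying the 1-Lipschitz map $v\mapsto\log\operatorname{clip}(e^v)$ to $R\operatorname{conv}(\mathcal C)+[-R,R]$.

We use three standard facts [16, Chapter 26]. First, $\mathbb E\sup_{g\in\mathcal G}(\mathbb E_{P_n}g-\mathbb E_Pg)\le2\mathfrak R_n(\mathcal G)$. Second, composing with a 1-Lipschitz map does not increase $\mathfrak R_n$. Third, taking convex hulls leaves it unchanged. The class of constants in $[-R,R]$ has complexity at most $R/\sqrt n$. Therefore
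$$\mathbb E\bigl[\mathbb E_{P_n}\log q_T-\mathbb E_P\log q_T\bigr]\le2R\bigl(\mathfrak R_n(\mathcal C)+n^{-1/2}\bigr).$$
Apply (3) to $P_n$ with a fixed comparator $q^*$, take expectations, and then take the supremum over $q^*$. ∎

*Proof of Corollary 4.* By (4), it suffices to approximate the gain of any $q\in\mathcal M$ within some $\mathcal M(\mathcal H,B)$. Replace $q$ by $(1-\zeta)q+\zeta$ for small $\zeta>0$. Its logarithm then takes values in a compact subinterval of $(\log a,\log b)$.

Approximate this logarithm in $L^1(P+Q_0)$ by a continuous function with values in the same subinterval. Approximate that function uniformly by a finite combination of tests and constants. The log-normalizer of the result is arbitrarily close to zero. Subtracting it gives the logarithm of a member of $\mathcal M(\mathcal H,B)$, for some finite $B$, with gain arbitrarily close to $\Delta(q)$. ∎

### B. Proof of Theorem 5

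At $r=k/b$ we have $\operatorname{clip}(p/r)\le a+(b-a)\min\{1,p/k\}$, and the right side has mean at most one. If the mean of $\operatorname{clip}(p/r)$ equals one for some $r\in(0,k/b]$, let $\hat p$ be that function. Otherwise, letting $r\downarrow0$ shows that $Q_0(p>0)\le1/k$. In that case let $\hat p=b$ on $\{p>0\}$, and elsewhere let it be the constant in $[a,1]$ that makes its mean one.

In both cases $\hat p\ge\frac bk\min\{p,k\}$. Also, $y=q/\hat p$ has $\mathbb E_Py\le1$ for every $q\in\mathcal M$, by (2) in the first case and trivially in the second. So $\hat p$ is a maximizer, and for the given $q$,
$$\mathbb E_P[y-1-\log y]\le\mathbb E_P[-\log y]\le\alpha.\tag{5}$$
Since $y-1-\log y\ge\frac12(1-y)_+^2$, we get $\mathbb E_P(1-y)_+\le\sqrt{2\alpha}$. Therefore
$$Q(S)\ge\frac bk\int_S\min\{1,y\}\min\{p,k\}\,dQ_0\ge\frac bk\Bigl(\int_S\min\{p,k\}\,dQ_0-\sqrt{2\alpha}\Bigr).$$

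If $p\le k$, then $p/\hat p\le k/b$, which gives the KL bound. By (5), as $\alpha\to0$ we have $q\to\hat p$ in $Q_0$-measure on $\{p>0\}$. Finally,
$$D_f(P,Q)=f(0+)+\int_{p>0}q\,\bigl(f(p/q)-f(0+)\bigr)\,dQ_0,$$
and $p/q\le k/a$, so bounded convergence applies. ∎

### C. Proof of Theorem 6

The hypotheses give $R\ge\varepsilon$. We first reduce the theorem to the construction of certain martingales.

A *decoy* consists of a finite probability space $(\Omega,\mu)$, a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$, and functions $p\ge0$ and $q^*:\Omega\to[a,b]$, both of mean one. Write $\mathbb E_t$ and $\operatorname{Cov}_t$ for conditioning on $\mathcal F_t$, and let $p_t=\mathbb E_tp$. We require
$$\mathbb E_{t-1}|p_t-p_{t-1}|\ge\frac4R\,\bigl|\operatorname{Cov}_{t-1}(p,\log q^*)\bigr|\qquad(1\le t\le T).\tag{6}$$
The *gap* of the decoy is $\mathbb E[p\log q^*]-\max_q\mathbb E[p\log q]$. The maximum is over $\mathcal F_T$-measurable $q:\Omega\to[a,b]$ of mean one.

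**Lemma 10.** *If a decoy has gap $G>0$, then every $T$-call booster has $\operatorname{Reg}(\bar q)\ge G/2$ on some instance of the kind described in Theorem 6.*

*Proof.* Replacing $p$ by $(1-\zeta)p+\zeta$ preserves (6), and for small $\zeta$ it leaves a gap $G'>G/2$. So assume $p>0$. Choose $r$ so that $q^\circ=\operatorname{clip}(p_T/r)$ has mean one. By (2), $G'=\mathbb E[p\log(q^*/q^\circ)]$. Let $h=B^{-1}\log(q^*/\sqrt{ab})$, so that $|h|\le1$.

*Step 1: one point.* We claim that for all numbers $y\ge0$ and $m$,
$$\mathbb E_{t-1}\bigl[(yp-m)\bigl(\operatorname{sgn}(yp_t-m)\pm\gamma h\bigr)\bigr]\ge0,\tag{7}$$
where $\operatorname{sgn}0=1$. Put $U=|yp_{t-1}-m|$ and $V=y\,\mathbb E_{t-1}|p_t-p_{t-1}|$. The sign term contributes
$$\mathbb E_{t-1}|yp_t-m|\ge\max\{U,V-U\}\ge U/2+V/4 .$$
The other term has absolute value at most $\gamma U+\gamma y|\operatorname{Cov}_{t-1}(p,h)|$. By (6) and $\gamma\le1/2$, this is at most $U/2+V/4$.

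*Step 2: the instance.* Let $\mathcal X=\{1,\dots,N\}$. Give the points independent types $\omega_x\sim\mu$, and regard functions on $\Omega$ as functions of $x$ through its type. Let $P(x)\propto p(x)$. Asymptotic notation below refers to $N\to\infty$, with all other parameters fixed. Put $K_0=\log N$ and $K_t=N^{t/(T+1)}$ for $t\ge1$.

In call $t$, scale $w$ to sum to one, and write $m(x)=Q'(x)$. Then $P'-Q'=zwp-m$, where $z\in[1/\max p,\,1/\min p]$. Round $z$ to a multiple $\tilde z$ of $1/N$. This changes the vector $zwp-m$ by $o(1)$ in $\ell_1$.

Call $x$ *heavy* if $w(x)+m(x)>1/K_t$. There are at most $2K_t$ heavy points. The *proposed answer* is
$$c_t=\begin{cases}\operatorname{sgn}(\tilde zwp-m)&\text{on heavy points},\\ \operatorname{sgn}(\tilde zwp_t-m)&\text{on the others.}\end{cases}$$

Fix a seed, consisting of the booster's coins and the uniform variables that generate its records. Consider the run in which every proposal is returned. Its *summary* after $t$ calls lists:

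- the records;
- the values $\tilde z$ used so far;
- the types of the points that were heavy in these calls;
- the number of points with each pattern $(\omega_x,c_1(x),\dots,c_t(x))$.

The summary takes at most $e^{O(K_t)}$ values, and it determines the joint laws shown to the booster. Let $\mathcal A_t$ list the $\mathcal F_t$-atom of each point's type. By induction, the summary and $\mathcal A_t$ determine $c_1,\dots,c_t$. Hence they determine the next call or, for $t=T$, the output. For a summary inconsistent with $\mathcal A_t$, assign a fixed default call and output.

*Step 3: the proposals are valid.* Fix a candidate value for the summary after $t-1$ calls and for the next $\tilde z$. Condition on $\mathcal A_{t-1}$ only. The corresponding $w$ and $m$ are then fixed, and the types remain independent. Consider
$$\sum_x\bigl(\tilde zw(x)p(x)-m(x)\bigr)\bigl(c_t(x)\pm\gamma h(x)\bigr).$$
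The heavy terms are nonnegative. The other terms are independent, have nonnegative means by (7), and have size $O(w(x)+m(x))$. Over these points, $\sum(w+m)^2\le2/K_t$.

By Hoeffding's inequality, the sum is below $-\tau/2$ with probability $e^{-\Omega(K_t)}$. There are $e^{O(K_{t-1})}$ candidates, and $K_{t-1}=o(K_t)$. By a union bound, with probability $1-o(1)$,
$$e(c_t)\ge\gamma|e(h)|-\tau/2-o(1)\quad\text{in every call.}\tag{8}$$

*Step 4: the output is no better than $q^\circ$.* Fix a candidate final summary and condition on $\mathcal A_T$. The corresponding output $q$ is fixed, so $\frac1N\sum_x(p-p_T)\,q/q^\circ$ is an average of independent, centered, bounded terms. Since $K_T=o(N)$, Hoeffding's inequality shows that, with probability $1-o(1)$, this average is $o(1)$ for all candidates at once. By (2),
$$\frac1N\sum_xp_T\,(q/q^\circ-1)\le r\Bigl(1-\frac1N\sum_xq^\circ\Bigr).$$
The empirical means of $p$, $p_T$ and $q^\circ$ tend to one in probability. So, with probability $1-o(1)$,
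$$\mathbb E_P[q/q^\circ]\le1+o(1).\tag{9}$$

*Step 5: fixing the types.* These bounds are uniform in the seed. By averaging, we can fix types whose frequencies are within $o(1)$ of $\mu$, and for which (8) and (9) hold with probability $1-o(1)$ over the seed.

Mix $q^*$ with the constant $a$ or $b$, with weight $o(1)$, to get $q_N^*\in\mathcal M$. Let $h_N=B^{-1}\log(q_N^*/\sqrt{ab})$ and $\mathcal H=\{h_N\}$. Then $q^*_N\in\mathcal M(\mathcal H,B)$ and $\|h_N-h\|_\infty=o(1)$.

Let WL return the proposal when it satisfies Definition 1, and the better of $\pm h_N$ otherwise. This learner is always $(\gamma,\tau)$-weak. By (8), it returns every proposal with probability $1-o(1)$. Since $q/q^\circ\le e^\varepsilon$ always, (9) gives $\mathbb E_P[\bar q/q^\circ]\le1+o(1)$. Thus $\Delta(\bar q)\le\mathbb E_P\log q^\circ+o(1)$, and $\operatorname{Reg}(\bar q)\ge G'-o(1)$. Take $N$ large. ∎

We now build three decoys. Let $Y_1,\dots,Y_T$ be independent uniform signs, independent of $\mathcal F_0$. Let $\mathcal F_t$ be generated by $\mathcal F_0$ and $Y_1,\dots,Y_t$. For $\kappa\le1/2$, let
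$$L_t=\prod_{s\le t}(1+\kappa Y_s),$$
possibly frozen at a stopping time. Then $\mathbb EL_T=1$ and $\mathbb EL_T^2\le e^{T\kappa^2}$.

In each construction, every atom of $\mathcal F_{t-1}$ is of one of two kinds. On the first kind $q^*$ is constant, so (6) is trivial. On the second kind, which we call *running*, the product is not yet frozen and $p_t=p_{t-1}(1+\kappa Y_t)$. There (6) reads
$$|\operatorname{Cov}_{t-1}(p,\log q^*)|\le\kappa R\,p_{t-1}/4.\tag{10}$$

**Decoy 1: coins of small value.** Let $\alpha=\min\{\frac1{16}\log b,\frac1{128}\rho^2\}$ and $\kappa=8\alpha/R\le1/2$. Take $\mathcal F_0$ trivial and do not freeze.

Let $S$ be an independent event of small probability $\xi$, and put $p=L_T\mathbf 1_S/\xi$. Let $q^*=e^\alpha$ on $S$, and $q^*=(1-\xi e^\alpha)/(1-\xi)$ elsewhere. For small $\xi$, the latter value lies in $[\max\{a,e^{-\alpha}\},1]$.

The covariance in (10) equals $p_{t-1}(\alpha-\mathbb E\log q^*)$, which lies in $[0,2\alpha p_{t-1}]$. So (10) holds. Any $\mathcal F_T$-measurable density gains at most
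$$\mathbb E[L_T\log L_T]\le\log\mathbb EL_T^2\le T\kappa^2=64\alpha^2/\rho^2\le\alpha/2 .$$
The gap is therefore at least $\alpha/2=\Omega(\min\{\log b,\rho^2\})$.

**Decoy 2: coins above the ceiling.** Put $g=(a+b)/2$ and $\theta=\tanh(\varepsilon/2)$, so that $a=g(1-\theta)$ and $b=g(1+\theta)$. Define $\delta$ by $\theta\delta=\min\{\theta/2,\rho/16\}$, and let $\kappa=4\theta\delta/R$. Then $T\kappa^2\le1/16$.

Freeze $L$ when it first falls below $1/2$. Then $L_T\ge1/4$. Chebyshev's inequality gives $\mu(L_T<1/2)\le4(e^{1/16}-1)\le1/2$.

Let $\mathcal F_0$ have three atoms: $A$ of mass $1/(2k)$, $I$ of mass $1/k$, and the remainder $O$. Set

| | $A$ | $I$ | $O$ |
|---|---|---|---|
| $p_T$ | $8kL_T/5$ | $k/5$ | $0$ |
| $q^\circ$ | $b$ | $g$ | $a$ |

Both functions have mean one. With $r=k/(5g)$ we have $p_T/r\ge2g\ge b$ on $A$, so $q^\circ=\operatorname{clip}(p_T/r)$. By (2), $q^\circ$ is the best $\mathcal F_T$-measurable density.

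Let $W=A\cap\{L_T\ge1/2\}$, and let $S$ be the intersection of $W$ with an independent event of probability $\delta$. Thus $k\mu(S)\in[\delta/4,\delta/2]$. Put $p=0$ on $S$, $p=p_T/(1-\delta)$ on $W\setminus S$, and $p=p_T$ elsewhere.

Obtain $q^*$ from $q^\circ$ by lowering it to $g$ on $S$ and raising it to $g(1+\theta k\mu(S))\le b$ on $I$. This preserves the mean.

On a running atom in $A$, we have $\log q^*=\log b-\log(1+\theta)\mathbf 1_S$ and $p\mathbf 1_S=0$. So the covariance has absolute value at most $\theta\delta\,p_{t-1}$, which is (10). The gap is
$$\tfrac15\log\bigl(1+\theta k\mu(S)\bigr)\ge\theta\delta/40=\Omega(\min\{1,\varepsilon,\rho\}).$$

**Decoy 3: coins below the floor.** Let $J=k/b-1=(k-1)a/b$, and suppose $J\ge8$. Define $\delta$ by
$$\varepsilon\delta=\min\bigl\{\varepsilon/16,\ \tfrac18\rho\sqrt{\log(J/4)}\bigr\},$$
and let $\kappa=8\varepsilon\delta/R\le1/2$. Then $T\kappa^2\le\log(J/4)$.

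Freeze $L$ when it first exceeds $J/2$. Then $L_T\le J$, and
$$\mathbb E\bigl[L_T\mathbf 1_{L_T>J/2}\bigr]\le2\,\mathbb EL_T^2/J\le1/2 .$$

Let $\mathcal F_0$ have two atoms: $A$ of mass $1/k$, and its complement $O$. Set

| | $A$ | $O$ |
|---|---|---|
| $p_T$ | $k/2$ | $kL_T/(2(k-1))$ |
| $q^\circ$ | $b$ | $a$ |

Both functions have mean one. With $r=k/(2b)$ we have $p_T/r\le bJ/(k-1)=a$ on $O$. So $q^\circ=\operatorname{clip}(p_T/r)$ is again the best $\mathcal F_T$-measurable density.

Let $W=O\cap\{L_T\le J/2\}$, so that $\mathbb E[p_T\mathbf 1_W]\ge1/4$. Let $S$ be the intersection of $W$ with an independent event of small probability $\xi\le\delta$. Put $p=p_T(1-\delta+\delta\mathbf 1_S/\xi)$ on $W$, and $p=p_T$ elsewhere.

Obtain $q^*$ from $q^\circ$ by raising it to $b$ on $S$ and lowering it by $(b-a)k\mu(S)$ on $A$. This preserves the mean and, for small $\xi$, stays in the band.

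On a running atom in $O$, we have $\log q^*=\log a+\varepsilon\mathbf 1_S$. Both $\mathbb E_{t-1}[p\mathbf 1_S]$ and $p_{t-1}\mathbb E_{t-1}\mathbf 1_S$ lie in $[0,2\delta p_{t-1}]$, which gives (10). The gap is at least $\varepsilon\delta/4-o(1)$ as $\xi\to0$. Since $\Lambda=\log(4(J+1))\le6\log(J/4)$, a small $\xi$ gives a gap of $\Omega(\min\{\varepsilon,\rho\sqrt\Lambda\})$.

**Conclusion.** We have
$$\min\{\log b,\rho\sqrt\Lambda+\rho^2\}\le\min\{\log b,\rho^2\}+\min\{\log b,\rho\sqrt\Lambda\}.$$
Decoy 1 matches the first term up to a constant. For the second term, recall that $\log b<\varepsilon$. If $J\ge8$, Decoy 3 matches it. If $J<8$, then $\Lambda<4$, and it is matched by Decoy 1 when $\rho\ge1$ and by Decoy 2 when $\rho<1$. Apply Lemma 10 to the decoy with the largest gap. ∎

### D. Proof of Theorem 7

Keep $g$ and $\theta$ from Decoy 2. Choose $\delta\le1/2$ so that $x=\min\{\delta,\theta\}$ satisfies $x\delta=8\alpha$. Let $\lambda=\operatorname{artanh}x$, so that $x\le\lambda\le\min\{2x,\varepsilon/2\}$. Let $M\ge1$ be the largest power of two not exceeding $R^2/(4\lambda^2)$, and let $D=\ell M$.

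The domain has a region $I$ of mass $2/k$, made of $2D$ points $(j,\pm)$ of equal mass. One further point carries the remaining mass. Regard $z\in\{\pm1\}^D$ as the function equal to $\pm z_j$ at $(j,\pm)$ and to zero off $I$.

Let $P_z=(1+\delta z)/(2D)$ on $I$. Let $q_z=g(1+xz)$ on $I$ and $q_z=a$ off $I$, so that $q_z\in\mathcal M$. Take $\mathcal H=\{B^{-1}\log(q_z/\sqrt{ab})\}_z$.

Let $\mathcal C$ contain $\pm(2\cdot\mathbf 1_I-1)$, together with every $z$ whose $\ell$ blocks of length $M$ are signed rows of a fixed Hadamard matrix. Then $|\mathcal C|\le2+(2M)^\ell$. Since $x\ge16\alpha$, this gives the stated size.

(i) Fix a call, and let $e^*$ be the largest edge in $\mathcal C$. For any $v\in\mathbb R^M$, some signed Hadamard row has inner product at least $\|v\|_2\ge\|v\|_1/\sqrt M$ with $v$. Applying this in each block gives $|e(z)|\le\sqrt M\,e^*$ for all $z$.

Up to a constant, $\log q_z=\beta(2\cdot\mathbf 1_I-1)+\lambda z$ with $0\le\beta\le\varepsilon/2$. Hence
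$$|e(\log q_z)|\le(\varepsilon/2+\lambda\sqrt M)\,e^*\le Re^*,$$
which proves (i).

(ii) Write an output as $q=gy$ on $I$. Since $q\ge a$ off $I$, the average of $y$ over $I$ is at most one. So, under $P_z$, the difference $\Delta(q_z)-\Delta(q)$ is at least the average over $I$ of
$$F_z(y)=(1+\delta z)\log\frac{1+xz}{y}+y-(1+xz).$$
For $z=\pm1$, the point $1+xz$ maximizes $(1+\delta z)\log y-y$ on $[1-\theta,1+\theta]$. Thus $F_{\pm1}\ge0$. Moreover,
$$F_1(y)+F_{-1}(y)\ge\log(1-x^2)+2\delta\lambda\ge-\tfrac43x^2+2x\delta\ge\tfrac23x\delta .$$

Flipping one $z_j$ changes the law of the records by KL divergence
$$\frac{n\delta}{D}\log\frac{1+\delta}{1-\delta}\le\frac{3n\delta^2}{D}.$$
If $n\le D/(6\delta^2)$, Pinsker's inequality bounds the total variation distance by $1/2$. Now follow Assouad's argument: average over uniform $z$ and, at each point $(j,\pm)$, pair $z$ with its flip in coordinate $j$. The expected regret is at least $\frac12\cdot\frac12\cdot\frac23x\delta>\alpha$. Therefore
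$$n>\frac{D}{6\delta^2}\ge\frac{\ell R^2}{192\,x^2\delta^2}=\Omega(\ell R^2/\alpha^2).\qquad∎$$
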